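# Shot noise melts the tangent kernel of random quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic theory of wide quantum neural networks rests on a tangent kernel that stays frozen during training. On hardware, the error and its gradient are estimated from finitely many shots, so the parameters keep moving after the target is reached. We ask what then happens to the kernel, for Pauli-rotation circuits trained on one target value with an unbiased randomized parameter-shift estimator. At vanishing learning rate, once training reaches a regular zero-loss surface, the parameters thermalize on it. The kernel is the energy, and the number of gradient shots sets the inverse temperature. For circuits with Haar-random layers we obtain two exact laws. First, at infinite depth, with many gradient shots and a small learning rate, training applies a Gaussian filter in the observable to the output state, which determines the decay of the kernel. Second, when width and depth are sent to infinity one after the other, for specified targets, the equilibrium kernel of a typical fixed circuit obeys $1/K=1/K_*+1/K_{\rm noise}$. Here $K_*$ is explicit and $K_{\rm noise}$ is, to leading order, the mean squared error of the gradient estimator. In these limits the equilibrium gradient lies below its own noise floor.

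---

Quantum neural networks (QNNs) are hard to test at scale, which makes solvable limits of their training valuable. One such limit is described by the quantum neural tangent kernel (QNTK) [1,2]. For wide random circuits, Liu, Najafi, Sharma, Tacchino, Jiang and Mezzacapo [1] argued that the QNTK $K$ concentrates around its mean $\overline K$. They concluded that the training error decays at the rate $\gamma=\eta\overline K$, where $\eta$ is the learning rate.

This picture has since been refined for exact gradients. Deep random circuits follow a Riemannian gradient flow [3], along which the kernel can change by a finite amount [4]. If the target lies inside the spectral range of the observable, the kernel freezes at a positive value as the error vanishes [5]. Noisy updates were analyzed in Ref. [6] under the assumption that $K$ stays constant.

Here we ask whether a frozen kernel survives the shot noise of its own training. There is reason for doubt. In classical networks, noise added to the labels drives the parameters toward flat minima [7,8], and the Born rule supplies such noise automatically. The classical theory gives a local formula for the drift. It does not say where the drift takes a random quantum circuit, and this is the question we answer. Our results differ from the regularization of linear readouts by shot noise [9], and from training with an explicit variance penalty [10].

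We first identify the kernel as the energy of a Gibbs measure, by an application of the method of Refs. [8,11]. We then give our two main results, the decay of the kernel in deep circuits and its equilibrium value. All proofs are in the Supplemental Material.

*Training with finitely many shots.—* On $n\ge2$ qubits, with $D=2^n$, consider
$$
\psi(\theta)=\prod_{\ell=1}^L W_\ell\, e^{i\theta_\ell X_\ell}\,\Psi_0,\qquad \theta\in\mathbb T^L=(\mathbb R/\pi\mathbb Z)^L, \tag{1}
$$
where $L\ge 2$ and the $X_\ell$ are non-identity Pauli strings. States are taken up to a phase. In the *random ansatz*, the $W_\ell$ and $\Psi_0$ are independent and Haar distributed. This is the Haar ansatz of Ref. [1] with one more random layer at the input. The circuit is drawn once and kept fixed. Initial angles can be absorbed into the $W_\ell$, so we start at $\theta(0)=0$.

The observable is $O=\sum_j c_jP_j$, with distinct non-identity Pauli strings $P_j$ and $\sum_j|c_j|=1$. For a target $O_0$ and the loss $\varepsilon^2/2$, write
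$$
f=\langle O\rangle_\psi,\quad \varepsilon=f-O_0,\quad g=\nabla f,\quad K=|g|^2,\quad V=\langle O^2\rangle_\psi-f^2 .
$$
With $\nu=D/(D^2-1)$, the mean kernel of the random ansatz is $\overline K=2L\nu\operatorname{Tr}(O^2)/(D+1)$ [1].

We use randomized estimators of the kind studied in Ref. [12]. A *shot* picks $j$ with probability $|c_j|$, measures $P_j$, and multiplies the outcome by $\operatorname{sgn}c_j$. The result is $\pm1$ with mean $f$. The estimate $\hat\varepsilon$ is the mean of $S$ shots minus $O_0$.

A *gradient shot* picks a coordinate $\ell$ and a sign uniformly, takes a shot $z$ at $\theta\pm\frac\pi4e_\ell$, and returns $\pm2Lz\,e_\ell$. Let $\hat g$ be the mean of $M$ gradient shots. By the parameter-shift rule,
$$
\mathbb E\hat g=g,\qquad \mathbb E\,\hat g\hat g^{T}=\Big(1-\frac1M\Big)gg^T+\frac{4L}{M}\,\mathbb 1 . \tag{2}
$$
All shots are independent, so the update
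$$
\theta(t+1)=\theta(t)-\eta\,\hat\varepsilon\,\hat g \tag{3}
$$
is an unbiased gradient step. Define
$$
\sigma^2=\frac{1-O_0^2}{S},\qquad \beta=\frac{M-1}{8L},\qquad K_{\rm noise}=\frac{4L^2}{M-1}.
$$
For large $L$ and $M$, $K_{\rm noise}$ agrees to leading order with $\mathbb E|\hat g-g|^2=(4L^2-K)/M$.

*The kernel as an energy.—* We say that training *lands regularly* if the noiseless gradient flow from $\theta(0)$ converges to a point $\theta_*$ with $\varepsilon=0$, and $K>0$ on the connected component $\Gamma$ of $\{\varepsilon=0\}$ that contains $\theta_*$.

**Theorem 1.** *Consider any circuit (1) for which training lands regularly. For every $\tau>0$, as $\eta\to0$, $\theta(\lfloor\tau/\eta^2\rfloor)$ converges in law to the position at time $\tau$ of the diffusion on $\Gamma$ that starts at $\theta_*$ and has generator*
$$
\mathcal A=\frac{2L\sigma^2}{M}\Big[\Delta_\Gamma-\nabla_\Gamma\big(\beta K+\tfrac12\log K\big)\cdot\nabla_\Gamma\Big]. \tag{4}
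$$
*As $\tau\to\infty$, the law of this diffusion converges to*
$$
\mu_\beta(d\theta)\propto e^{-\beta K(\theta)}\,\delta(\varepsilon(\theta))\,d\theta\quad\text{on }\Gamma . \tag{5}
$$

The learning rate and $S$ only set the time scale. With a single gradient shot, the equilibrium is the uniform measure conditioned on zero error. Each further gradient shot lowers the temperature, so more accurate gradients favor smaller kernels.

*Decay of the kernel in deep circuits.—* Classical networks become lazier as they grow, so one might expect enough parameters to protect the QNTK. The next result shows that the drift survives at $L=\infty$.

**Theorem 2.** *Take the random ansatz. Fix $D$, $O$, $S$, a target $O_0$ strictly between the extreme eigenvalues of $O$, and $0<h\le1/16$. Set $\eta=h/(L\nu)$.*

*(a) As $L,M\to\infty$, at any relative rate, the process $(\psi(\theta(t)),\,K(\theta(t))/2L\nu)$ converges in law, over any fixed number of steps, to $(\psi_t,V_t)$. Here $\psi_0$ is Haar random, $f_t,V_t,\hat\varepsilon_t$ refer to the state $\psi_t$, and*
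$$
\psi_{t+1}\propto\big[1-\xi_t(O-f_t)\big]\psi_t,\qquad \xi_t=\frac{\tan(h\hat\varepsilon_t\sqrt{V_t})}{\sqrt{V_t}} . \tag{6}
$$

*(b) Almost surely, the weight of $\psi_t$ outside its heaviest pair of adjacent eigenspaces of $O$ decays exponentially in $t$. In particular $\limsup_t V_t\le\Delta_O^2/4$, where $\Delta_O$ is the largest gap between consecutive eigenvalues.*

*(c) If $h\to0$ with $s=h^2\sigma^2t>0$ fixed, then $\psi_t$ converges in probability to the state proportional to*
$$
\exp\!\Big[-\frac s2(O-O_0)^2+b\,O\Big]\psi_0, \tag{7}
$$
*where $b$ is the unique real number for which this state has $\langle O\rangle=O_0$.*

Training thus acts on the output state like a Gaussian measurement of $O$ of increasing precision. This happens although neither the loss nor the variance of a shot depends on $V$.

For the equally spaced observable $O\propto\sum_j2^jZ_j$, the initial variance has mean close to $1/3$, while part (b) gives $\limsup V_t\le(D-1)^{-2}$. In the limiting chain, the kernel therefore falls by a factor exponential in $n$, at a finite rescaled learning rate $h$.

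The whole decay curve is explicit for the magnetization $O=\frac1n\sum_jZ_j$ with $O_0=y/\sqrt n$ and $y$ fixed. Taking $n\to\infty$ after the limits in (a) and (c), with $s/n$ fixed, gives
$$
\frac{K(t)}{\overline K}\longrightarrow\frac{1}{1+n\gamma^2t/(2S)},\qquad\gamma=\eta\overline K . \tag{8}
$$
The kernel halves after $2S/(n\gamma^2)$ steps. At a given convergence rate $\gamma$, this time does not grow with the number of parameters.

In general, if $O_0$ lies strictly between consecutive eigenvalues $\lambda_-<\lambda_+$, the variance of (7) tends as $s\to\infty$ to
$$
V_*=(\lambda_+-O_0)(O_0-\lambda_-).
$$
This is the least variance compatible with the target.

*The equilibrium kernel.—* In Theorem 2 the angles barely move, and $K$ stays tied to $V$. If $O$ is a single Pauli string, then $V=1-O_0^2$ everywhere on $\Gamma$, and that mechanism has no effect. In equilibrium the angles explore all of $\Gamma$, and the kernel falls further.

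**Theorem 3.** *Take the random ansatz in one of two limits.*

- *Wide: $O_0=0$ and $K_*=\overline K$. First $D\to\infty$ with $\operatorname{Tr}(O^2)\to\infty$, then $L\to\infty$.*
- *Deep: for each $D$, the target lies strictly between two consecutive eigenvalues of $O$, and $K_*=2L\nu V_*$. First $L\to\infty$, then $D\to\infty$.*

*Fix $r>0$ and $\alpha>0$, and choose $M$ so that $K_*/K_{\rm noise}=r$, up to rounding. With probability tending to one over the circuit, training lands regularly and*
$$
\mu_\beta\Big(\Big|\frac{K}{K_*}-\frac1{1+r}\Big|>\alpha\Big)<\alpha .
$$
*In other words, the equilibrium kernel concentrates at the value given by*
$$
\frac1K=\frac1{K_*}+\frac1{K_{\rm noise}} . \tag{9}
$$

Suppose that one spends enough shots to resolve a gradient of squared norm $K_*$ with signal-to-noise ratio $r$. In equilibrium that ratio is $r/(1+r)$, which is below one for every $r$. The barren plateaus of Ref. [13] describe typical angles. The points selected here are flatter still, by the factor $1+r$, and training finds them without any bias in its gradients.

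Averaging the partition function over circuits would suggest Eq. (9) at once. The difficulty is that training cannot change the $W_\ell$. We must show that one fixed circuit has enough flat solutions, and that they lie in the component where training lands. In the wide limit we use a second-moment argument. In the deep limit we reserve a few gates to steer the output state, which turns the other gates into a directed polymer.

*Discussion.—* For the random circuits and limits studied here, the frozen QNTK is a transient of finite-shot training at a constant learning rate. The training error gives no sign of this, since the limiting diffusion stays at zero error. What deteriorates is the rate $\eta K$ at which the network responds to a small change of target.

Our limits are taken in sequence, and the regime $L\propto D$ remains open. Theorem 3 describes equilibrium and gives no bound on the time needed to reach it. The exact Gibbs form uses the isotropic term in Eq. (2), which other allocations of shots need not have. It would also be interesting to treat several training states, and to follow the small kernel eigenvalue found in Ref. [1].

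---

# Supplemental Material

Section A proves Theorem 1, and Section B proves Theorem 2 and Eq. (8). Section C reduces Theorem 3 to a free-energy estimate, which Sections D and E establish in the wide and deep limits. The measure $d\theta$ has total mass one on the torus.

## A. The Gibbs law

**Lemma 1.** *Let $I$ be a bounded open interval, and let $J\subset I$ be a closed interval with $0$ in its interior. Let $\varepsilon_t$ be an adapted process with $\varepsilon_0\in J$. Suppose that for $t\le T/h^2$, until the process leaves $I$,*
$$
|\varepsilon_{t+1}-\varepsilon_t|\le Ch,\qquad \big|\mathbb E_t[\varepsilon_{t+1}-\varepsilon_t]+h\kappa_t\varepsilon_t\big|\le Ch^2,\qquad\kappa_t\ge c>0 .
$$
*Then, as $h\to0$, it leaves $I$ by time $T/h^2$ with probability $O(h)$. Moreover, $\mathbb E[\varepsilon_t^2;\text{ no exit by }t]=O(e^{-cht}+h)$ for $t\le T/h^2$.*

*Proof.* Before exit, $\mathbb E_t\varepsilon_{t+1}^2\le(1-2ch)\varepsilon_t^2+O(h^2)$, which gives the second claim. For the first, put $x_t=\operatorname{dist}(\varepsilon_t,J)$. Since $|\varepsilon|$ is bounded below outside $J$, Taylor's formula gives
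$$
\mathbb E_t[x_{t+1}^4-x_t^4]\le-c'hx_t^3+C'h^2x_t^2+C'h^3\le C''h^3 .
$$
The stopped process therefore has $\mathbb E x^4=O(h)$, and Markov's inequality applies. ∎

*Proof of Theorem 1.* We use the projection method of Refs. [8,11]. The flow of $g/K$ gives smooth coordinates $(\Phi,\varepsilon)\in\Gamma\times(-a,a)$ on a neighborhood of $\Gamma$, where $\Phi$ is constant along gradient lines.

Over $T_0/\eta$ steps, the accumulated noise in (3) is $O(\sqrt\eta)$ in probability. By Gronwall's inequality, the chain follows the gradient flow during this time. For large fixed $T_0$ it thus enters the region $|\varepsilon|<a/4$ of the neighborhood, with $\Phi=\theta_*+o(1)$. From then on Lemma 1 applies with $h=\eta$, $\kappa_t=K$ and $I=(-a/2,a/2)$.

Let $\phi$ be smooth on $\Gamma$, and set $u=\phi\circ\Phi$. Since $g\cdot\nabla u=0$, the first-order drift of $u$ vanishes. By Eq. (2) and $\mathbb E\hat\varepsilon^2=\sigma^2+O(|\varepsilon|)$, the conditional mean increment of $u$ is
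$$
\frac{\eta^2\sigma^2}2\Big[\Big(1-\frac1M\Big)g^T\nabla^2u\,g+\frac{4L}M\Delta u\Big]+O(\eta^2|\varepsilon|+\eta^3).
$$
Differentiating $g\cdot\nabla u=0$ along $g$ gives $g^T\nabla^2u\,g=-\frac12\nabla K\cdot\nabla u$. The normal derivative of $u$ vanishes on $\Gamma$, so there
$$
\Delta u=\Delta_\Gamma\phi+K^{-1}g^T\nabla^2u\,g=\Delta_\Gamma\phi-\tfrac12\nabla_\Gamma\log K\cdot\nabla_\Gamma\phi .
$$
The mean increment is therefore $\eta^2(\mathcal A\phi)\circ\Phi+O(\eta^2|\varepsilon|+\eta^3)$. By Lemma 1, the errors sum to $o(1)$ over $O(\eta^{-2})$ steps.

The increments of $u$ are $O(\eta)$, with conditional mean $O(\eta^2)$. Hence the rescaled process $\Phi(\theta)$ is tight, with continuous limit points. Each limit solves the martingale problem for the smooth elliptic operator $\mathcal A$, which has a unique solution. Lemma 1 also gives $\varepsilon\to0$ at each $\tau>0$.

Finally, $\mathcal A$ is symmetric with respect to $K^{-1/2}e^{-\beta K}d\mathrm{vol}_\Gamma$, which is (5) by the coarea formula. An elliptic diffusion on a compact connected manifold converges to its invariant law. ∎

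## B. Dynamics of deep circuits

Moving the $W_\ell$ to the right puts the random ansatz in the form
$$
\psi(\theta)=e^{i\theta_1Y_1}\cdots e^{i\theta_LY_L}\psi_0 .
$$
The $Y_\ell$ are independent Haar conjugates of a Pauli string, and $\psi_0$ is an independent Haar state. Let $U_{<\ell}=\prod_{k<\ell}e^{i\theta_kY_k}$ and $Y_\ell(\theta)=U_{<\ell}Y_\ell U_{<\ell}^\dagger$. With $\rho=\psi\psi^\dagger$,
$$
\partial_\ell\psi=iY_\ell(\theta)\psi,\qquad g_\ell=\operatorname{Tr}(Y_\ell(\theta)G),\qquad G=i[\rho,O]. \tag{S1}
$$
The matrix $G$ has rank at most two, with eigenvalues $\pm\sqrt V$ on its range. In particular $|g_\ell|\le2$.

On traceless Hermitian matrices with the Hilbert–Schmidt norm, define $\mathcal P_Y(H)=Y\operatorname{Tr}(YH)$. Schur's lemma gives $\mathbb E\mathcal P_{Y_\ell}=\nu\,\mathrm{id}$. The average of these maps also controls the noiseless analysis of Ref. [3]. We need a version for partial sums.

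**Lemma 2.** *For fixed $D$ and $R$, in probability as $L\to\infty$,*
$$
\sup_{\|\theta\|_1\le R}\ \max_{k\le L}\ \frac1L\Big\|\sum_{\ell\le k}\big(\mathcal P_{Y_\ell(\theta)}-\nu\big)\Big\|\to0 .
$$

*Proof.* Let $\mathcal U_\ell$ be conjugation by $U_{<\ell}$. The $\ell$th term is $\mathcal U_\ell(\mathcal P_{Y_\ell}-\nu)\mathcal U_\ell^{-1}$, and $\|\mathcal U_{\ell+1}-\mathcal U_\ell\|\le2|\theta_\ell|$. Summation by parts bounds the norm of the sum by $(1+4R)\max_k\|\sum_{\ell\le k}(\mathcal P_{Y_\ell}-\nu)\|$. This is $o(L)$ by the strong law of large numbers. ∎

*Proof of Theorem 2(a).* A step $v=-\eta\hat\varepsilon\hat g$ has $\|v\|_1\le4h/\nu$, so Lemma 2 covers any fixed number of steps. We have the exact identity
$$
\psi(\theta+v)=\prod_{\ell=1}^L e^{iv_\ell Y_\ell(\theta)}\,\psi(\theta).
$$
Divide the indices into $N$ consecutive blocks of nearly equal size.

For a block $B$, the matrix $L^{-1}\sum_{\ell\in B}\hat g_\ell Y_\ell(\theta)$ is a mean of $M$ conditionally independent matrices of operator norm at most $2$. By Lemma 2, it equals $\nu G/N+o(1)$ in probability. Also, $L^{-1}\sum_{\ell\in B}|\hat g_\ell|$ is at most twice the fraction of shots that fall in $B$, hence at most $2/N+o(1)$. The product over $B$ is therefore $1-ih\hat\varepsilon G/N+O(N^{-2})+o(1)$.

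Letting $N\to\infty$ last, the full product is $e^{h\hat\varepsilon[\rho,O]}+o(1)$. This is a Riemannian gradient step [14] of random length. It rotates $\psi$ by the angle $h\hat\varepsilon\sqrt V$ toward $-(O-f)\psi$, which is Eq. (6).

The law of $\hat\varepsilon$ is continuous in $\psi$, so induction on $t$ gives convergence of the chain. Lemma 2 also gives $K=L\nu\operatorname{Tr}G^2+o(L)=2L\nu V+o(L)$. ∎

*Proof of Theorem 2(b).* Let $p_k(t)$ be the weight of $\psi_t$ on the distinct eigenvalue $\lambda_k$. Condition on $\psi_0$, for which all $p_k(0)>0$ almost surely. For $h\le1/16$ and $|\lambda|\le1$, we have $|\xi_j(\lambda-f_j)|<0.3$ and $|\xi_j|\ge h|\hat\varepsilon_j|$. Thus $p_k(t)=p_k(0)e^{\Lambda_t(\lambda_k)}$, where
$$
\Lambda_t(\lambda)=2\sum_{j<t}\log\big[1-\xi_j(\lambda-f_j)\big]+\text{const},\qquad \Lambda_t''\le-h^2\sum_{j<t}\hat\varepsilon_j^2 . \tag{S2}
$$
The conditional mean of $\hat\varepsilon_j^2$ is
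$$
(f_j-O_0)^2+\frac{1-f_j^2}{S}\ge\frac{(1-|O_0|)^2}{S}>0 .
$$
By the strong law for martingales with bounded increments, almost surely $\Lambda_t''\le-ct$ for all large $t$. For $\lambda_i<\lambda_j<\lambda_k$, strong concavity then gives
$$
\min\{\Lambda_t(\lambda_i),\Lambda_t(\lambda_k)\}\le\Lambda_t(\lambda_j)-c't\le-\log p_j(0)-c't .
$$
So two non-adjacent levels cannot both have weight above $Ce^{-c't}$. A distribution on two adjacent levels has variance at most $\Delta_O^2/4$. ∎

*Proof of Theorem 2(c).* For $t=O(h^{-2})$, expanding (S2) gives
$$
\Lambda_t(\lambda)=-s_t(\lambda-O_0)^2+2b_t\lambda+\text{const}+O(h),\qquad s_t=\sum_{j<t}\xi_j^2=O(1),
$$
for some real $b_t$. As long as $f_t$ stays in a fixed compact subset of $(\lambda_{\min},\lambda_{\max})$, this forces $b_t$ to be bounded. All weights are then bounded below, so $V_t\ge c>0$.

Since $f_{t+1}-f_t=-2hV_t\hat\varepsilon_t+O(h^2)$, Lemma 1 applies with $\kappa_t=2V_t$. It gives $f_t\to O_0$ and $h^2\sum_{j<t}\mathbb E_j\hat\varepsilon_j^2\to s$ in probability. The martingale part of $h^2\sum_{j<t}\hat\varepsilon_j^2$ has variance $O(h^2)$, and $\xi_j=h\hat\varepsilon_j+O(h^3)$. Hence $s_t\to s$. The mean of $O$ in the state (7) increases strictly from $\lambda_{\min}$ to $\lambda_{\max}$ with $b$, so $b_t\to b$. ∎

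As $s\to\infty$, the concavity argument of part (b) confines (7) to two adjacent levels. If $\lambda_-<O_0<\lambda_+$, the constraint on the mean forces these levels to be $\lambda_\pm$, and $V\to V_*$.

*Proof of Eq. (8).* For a bounded function $\phi$, the Haar variance of $\langle\phi(\sqrt nO)\rangle_{\psi_0}$ is $O(1/D)$. By the central limit theorem, the spectral measure of $\sqrt nO$ in $\psi_0$ thus converges weakly, in probability, to the standard Gaussian.

Equation (7) reweights this measure by $e^{-ux^2+b'x}$, where $u=s/n>0$. The functions $x^ke^{-ux^2+b'x}$ are bounded and continuous. So the mean and variance converge to $b'/(1+2u)$ and $1/(1+2u)$, locally uniformly in $b'$. By monotonicity, the constraint on the mean forces $b'\to(1+2u)y$. Hence $nV\to1/(1+2u)$. Now use $\overline K\sim2L\nu/n$, $\gamma\sim2h/n$ and $\sigma^2\to1/S$. ∎

## C. Reduction to a free energy

Rounding $M$ changes $\beta K$ by at most $1/2$. It therefore changes probabilities under $\mu_\beta$ by a bounded factor, and we may take $\beta=rL/(2K_*)$. Define
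$$
Z(r)=\int_\Gamma e^{-rLK/(2K_*)}\,\delta(\varepsilon)\,d\theta .
$$
We may multiply $Z$ by any factor independent of $r$. It suffices to show that, with probability tending to one, training lands regularly and, for each fixed $r>0$,
$$
L^{-1}\log Z(r)=-\tfrac12\log(1+r)+o(1). \tag{S3}
$$
Indeed, put $\kappa=1/(1+r)$. For $0<a<r$,
$$
\mu_\beta(K/K_*>\kappa+\alpha)\le e^{-aL(\kappa+\alpha)/2}\,\frac{Z(r-a)}{Z(r)}=e^{-L[a\alpha/2+O(a^2)+o(1)]}.
$$
This vanishes for small fixed $a$. The lower tail follows in the same way from $Z(r+a)$.

We use two standard facts. First, for continuous $H\ge0$,
$$
\int_\Gamma H\,\delta(\varepsilon)\,d\theta\le\liminf_{a\to0}\frac1{2a}\int_{|\varepsilon|<a}H\,d\theta . \tag{S4}
$$
The second is Bulinskaya's lemma [15]. If a $C^1$ random field $\mathbb T^L\to\mathbb R^{L+1}$ has one-point densities that are uniformly bounded near the origin, then almost surely it has no zero. We apply it to $(\varepsilon,g)$.

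We also need Gaussian limits, similar to those of Ref. [16]. For a Hermitian matrix $\hat G$ of rank two with nonzero eigenvalues $\pm1$, define
$$
x_\ell(\theta)=\operatorname{Tr}\big(Y_\ell\,U_{<\ell}^\dagger\hat G\,U_{<\ell}\big)/\sqrt{2\nu}. \tag{S5}
$$
The joint law of these fields does not depend on $\hat G$. At fixed $\theta$, they are independent copies of a variable $x$ with $\mathbb Ex^2=1$.

**Lemma 3.** *Fix $L$ and let $D\to\infty$.*

*(i) The fields $x_\ell$ converge jointly in law to independent centered Gaussian fields with covariances $q_\ell=\prod_{k<\ell}\cos^2(\theta_k-\theta_k')$.*

*(ii) If $\operatorname{Tr}O^2\to\infty$, then $Df/\sqrt{\operatorname{Tr}O^2}$ converges in law to the centered Gaussian field $F$ with covariance $\prod_{k\le L}\cos^2(\theta_k-\theta'_k)$.*

*Proof.* All these fields lie in a fixed finite-dimensional space of trigonometric polynomials. It is thus enough to consider finitely many values of $\theta$.

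Let $A$ be traceless and Hermitian, with eigenvalues $a_k$, $\|A\|\le1$ and $\operatorname{Tr}A^2\to\infty$. The first $p$ columns of a Haar unitary $W$ have the law of $N(N^\dagger N)^{-1/2}$, where $N$ is a $D\times p$ standard complex Gaussian matrix. We have $N^\dagger N/D\to\mathbb 1$. Also, $N^\dagger AN$ has the law of $\sum_ka_k(z_kz_k^\dagger-\mathbb 1)$, with independent standard Gaussian $z_k\in\mathbb C^p$. By Lyapunov's theorem, the $p\times p$ corner of $DW^\dagger AW/\sqrt{\operatorname{Tr}A^2}$ converges to a Gaussian matrix $H$ with
$$
\mathbb E\operatorname{Tr}(HB)\operatorname{Tr}(HB')=\operatorname{Tr}(BB').
$$

In particular, matrix elements of $Y_k$ between unit vectors independent of $Y_k$ tend to zero. Since $e^{i\vartheta Y}=\cos\vartheta+iY\sin\vartheta$, each gate multiplies the overlap of vectors evolved at $\theta$ and $\theta'$ by $\cos(\theta_k-\theta'_k)$, up to an additive $o(1)$.

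For (i), condition on $Y_1,\dots,Y_{\ell-1}$ and apply the corner limit to $Y_\ell$. The limiting conditional covariance is the deterministic function $q_\ell$, which also gives independence. For (ii), the law of the family $\psi(\theta)$ is unitarily invariant. We may therefore replace $O$ by an independent Haar conjugate and apply the corner limit to it. ∎

## D. The wide limit

Consider the set of trigonometric polynomials for which $0$ is a regular value and training lands regularly. This set is open, and $Z(r)$ is continuous on it. By Lemma 3(ii), it suffices to prove (S3) for the Gaussian field $F$. In that case $K/K_*=|\nabla F|^2/2L$, and we use $\delta(F)$ in place of $\delta(\varepsilon)$.

At each point, $(F,\nabla F/\sqrt2)$ is a standard Gaussian vector. Hence $0$ is almost surely a regular value. Equation (S4) and Fatou's lemma give $\mathbb EZ(r)\le(1+r)^{-L/2}$, and Markov's inequality gives the upper bound in (S3).

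**Flat points are plentiful.** Let
$$
\mathcal T=\{\theta:\ |F|\le L^{-2},\ |\nabla F|^2\le2\kappa L\}.
$$
By the large-deviation formula for a $\chi^2$ variable,
$$
p:=\mathbb P(\theta\in\mathcal T)=\exp\big[\tfrac L2(\log\kappa+1-\kappa)+o(L)\big].
$$

Take two points with difference $\vartheta$, and consider the cross-covariance matrix of their vectors $(F,\nabla F/\sqrt2)$. Each entry is bounded by a product of $\cos^2\vartheta_k$ over all but two indices. If all such products are at most $L^{-3}$, the matrix has norm $O(L^{-2})$. On the region that defines $\mathcal T$, both vectors have squared norm $O(L)$. Their joint density there is thus $1+o(1)$ times the product of the marginal densities.

Put $m_k=\int\cos^{2k}\vartheta\,d\vartheta$ on the circle, so that $m_k\to0$ as $k\to\infty$. By Markov's inequality, the remaining differences $\vartheta$ have measure at most $L^{2+3k}m_k^{L-2}$. This is $o(p)$ for a large fixed $k$. Hence $\mathbb E\operatorname{vol}(\mathcal T)^2\le(1+o(1))p^2$, and $\operatorname{vol}(\mathcal T)/p\to1$ in probability.

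**Most flat points project to $\Gamma$.** First and second derivatives of $F$ along a unit vector are Gaussian, with variance at most $12$. By Bernstein's inequality, their suprema over $\theta$ are at most twice their maxima over a grid of $(CL)^L$ points. A union bound over this grid and a net of directions shows that, with probability tending to one,
$$
\sup|\nabla F|,\ \sup\|\nabla^2F\|\ \le C\sqrt{L\log L}\le L^{2/3}. \tag{S6}
$$

Choose $c>0$ so small that $L^2\,\mathbb P(|\nabla F|<3c\sqrt L)=o(p)$, and let
$$
\Omega=\{|F|<L^{1/4},\ |\nabla F|>2c\sqrt L\}.
$$
Under (S6), the gradient has norm at least $c\sqrt L$ within distance $cL^{-1/6}$ of $\Omega$. The gradient line from any point of $\Omega$ therefore meets $\{F=0\}$ transversally within length $L^{-1/4}/c$. This defines a continuous projection $\Phi$ on $\Omega$. If the segment from $0$ to $\theta\in[-\pi/2,\pi/2)^L$ lies in $\Omega$, then training lands regularly at $\Phi(0)$, and $\Phi(\theta)\in\Gamma$.

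Place $L^2+1$ equally spaced points on this segment. Call $\theta$ *bad* if, at one of them, $|F|>L^{1/4}/2$ or $|\nabla F|<3c\sqrt L$. Under (S6), the segment lies in $\Omega$ unless $\theta$ is bad.

The Khatri–Šidák inequality [17] states that, under a centered Gaussian measure, a symmetric convex set and a symmetric slab are positively correlated. The event $\theta\in\mathcal T$ is symmetric and convex in $F$. Hence
$$
\mathbb P(\theta\in\mathcal T,\ \theta\text{ bad})\le2(L^2+1)e^{-\sqrt L/8}\,p+o(p)=o(p).
$$
With probability tending to one, the set $\mathcal T'$ of points of $\mathcal T$ that are not bad thus has volume at least $p/2$. Then training lands regularly and $\Phi(\mathcal T')\subset\Gamma$.

**Lower bound.** Every point of $\mathcal T'$ is reached from $\Phi(\mathcal T')$ by the flow of $\nabla F/|\nabla F|^2$, in time at most $L^{-2}$ in absolute value. Along these lines, (S6) bounds the divergence of the vector field by $O(L^{2/3})$. The Jacobian is therefore $1+o(1)$, and $|\nabla F|^2$ changes by $o(1)$. It follows that
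$$
\frac p2\le(2+o(1))L^{-2}\int_{\Phi(\mathcal T')}\delta(F)\,d\theta .
$$
Since $1-\kappa-r\kappa=0$, we obtain
$$
Z(r)\ge p\,e^{-r\kappa L/2-1}=\exp\big[\tfrac L2\log\kappa+o(L)\big].
$$
This completes (S3) in the wide limit. ∎

## E. The deep limit

For any consecutive eigenvalues, $(O-\lambda_k)(O-\lambda_{k+1})\ge0$. Every state therefore satisfies
$$
V\ge(\lambda_{k+1}-f)(f-\lambda_k). \tag{S7}
$$
In particular $V\ge V_*$ on the smooth hypersurface of states $\Sigma=\{\langle O\rangle=O_0\}$. Equality holds for states supported on $\lambda_\pm$. Note that $\beta=r/(4\nu V_*)$ does not depend on $L$.

### 1. Regularity and the upper bound

Fix $\theta$. The state $\psi(\theta)$ is Haar random, and given this state the $g_\ell$ are independent copies of $\sqrt{2\nu V}\,x$. The density of $f$ is bounded near $O_0$, since $\Sigma$ is a regular level set.

The density of $x$ is also bounded. Indeed, $x$ has the law of a multiple of $\operatorname{Re}Y_{12}$, where $Y$ is a Haar conjugate of a Pauli string. This is a coordinate of a uniform point on the sphere of radius $(1-Y_{11}^2)^{1/2}$ in $\mathbb C^{D-1}$. The inverse radius has finite mean, because $(1+Y_{11})/2$ has the $\mathrm{Beta}(D/2,D/2)$ law.

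By Bulinskaya's lemma, almost surely $K>0$ on $\{\varepsilon=0\}$. Equations (S4) and (S7), with Fatou's lemma, give
$$
\mathbb EZ(r)\le C\,\phi_D(r)^L,\qquad\phi_D(r)=\mathbb Ee^{-rx^2/2},
$$
with $C$ independent of $L$. By Lemma 3, $\phi_D(r)\to(1+r)^{-1/2}$ as $D\to\infty$. This proves the upper bound in (S3).

### 2. The component on which training lands

Let $B$ be the last $m$ indices, which act first on the input, and let $A$ be the others. Write $\psi=U_A(\theta_A)\psi_B(\theta_B)$. Put $R=\pi D/\sqrt\nu$, and let $\mathcal B_R\subset\mathbb R^m$ be the open $\ell_1$ ball of radius $R$.

By Lemma 2, we can choose $m$, independent of $L$, so that with probability at least $1-1/D$,
$$
\sum_{\ell\in B}\mathcal P_{Y_\ell(\theta)}\ge\frac{m\nu}2\qquad\text{for all }\theta_B\in\mathcal B_{2R}. \tag{S8}
$$
This holds for all $\theta_A$ at once, since $\theta_A$ only conjugates the sum. We work on this event.

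*Lifting paths.* A unit-speed motion of the state is generated by a traceless Hermitian $H$ with $\|H\|_2=\sqrt2$. By (S8), the equation $\sum_{\ell\in B}\dot\theta_\ell Y_\ell(\theta)=H$ has a least-norm solution. It depends smoothly on $\theta$ and $H$, and satisfies $\|\dot\theta_B\|_1\le2/\sqrt\nu$.

Starting in $\mathcal B_R$, any path of states of length at most $\pi/2$ therefore lifts to a motion of $\theta_B$ alone, of $\ell_1$ length at most $\pi/\sqrt\nu<R$. The lift depends continuously on the starting point and the path. In particular, $\psi_B$ is a submersion from $\mathcal B_R$ onto the whole state space.

*The gradient flow.* While $\theta_B\in\mathcal B_{2R}$, Eq. (S8) gives $K\ge m\nu V$. Along the flow, $f$ is monotone and
$$
\|\dot\theta_B\|_1\le|\varepsilon|\sqrt{mK}\le|\dot f|/\sqrt{\nu V}.
$$
By (S7), each of the at most $D-1$ spectral gaps contributes at most $\pi/\sqrt\nu$ to the length. So $\theta_B$ stays in a compact subset of $\mathcal B_R$.

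Now rescale time so that $\dot\theta=-\varepsilon g/(L\nu)$. Then $\|\dot\theta\|_1\le4/\nu$, and Lemma 2 gives $\dot\psi=\varepsilon[\rho,O]\psi+o(1)$ on bounded time intervals. The limiting equation is solved by $\psi\propto e^{bO}\psi_0$ with $\dot b=-\varepsilon$, and along this solution $f\to O_0$.

Thus, with probability tending to one as $L\to\infty$, the true flow enters the region $\lambda_-<f<\lambda_+$. From then on $K\ge m\nu V$ is bounded below, so $\varepsilon$ decays exponentially and $\theta$ converges. Training lands regularly, at a point of
$$
\mathcal G=\{\theta\in\mathbb T^{A}\times\mathcal B_R:\ \varepsilon=0\}.
$$

*All of $\mathcal G$ lies in $\Gamma$.* Let $\Pi_\pm$ project onto the eigenvalues of $O$ above and below $O_0$. Since $\theta\mapsto\psi$ is a submersion on $\mathbb T^A\times\mathcal B_R$, the sets $\{\Pi_\pm\psi=0\}$ are closed submanifolds of real codimension at least two. The complement $\Omega'$ of their union is connected and contains $\mathcal G$.

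On $\Omega'$, write $\psi=\cos\omega\,\psi_++\sin\omega\,\psi_-$, with unit vectors $\psi_\pm$ in the ranges of $\Pi_\pm$ and $0<\omega<\pi/2$. Exactly one value of $\omega$ gives $f=O_0$. Move $\omega$ linearly to that value and lift the path. This defines a continuous map $\Omega'\to\{\varepsilon=0\}$ that fixes $\mathcal G$ pointwise. Its image is connected and contains $\theta_*$. Hence the image of $\mathcal G$ in the torus lies in $\Gamma$.

### 3. The polymer

For the fields (S5), define
$$
Q_N(r)=\int_{\mathbb T^N}\exp\Big(-\frac r2\sum_{\ell\le N}x_\ell(\theta)^2\Big)d\theta,\qquad\text{so that}\quad\mathbb EQ_N=\phi_D(r)^N .
$$

**Lemma 4.** *For each $r>0$,*
$$
\lim_{D\to\infty}\lim_{N\to\infty}N^{-1}\,\mathbb E\log Q_N(r)=-\tfrac12\log(1+r).
$$

*Proof.* The upper bound is Jensen's inequality.

The ratio $Q_{N+k}/Q_N$ is an average of partition functions of the last $k$ gates, each started from a conjugate of $\hat G$. The averaging measure and the conjugates depend only on the first $N$ gates. Jensen's inequality and unitary invariance give
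$$
\mathbb E\log Q_{N+k}\ge\mathbb E\log Q_N+\mathbb E\log Q_k .
$$
So the inner limit exists and is at least $N^{-1}\mathbb E\log Q_N$ for every $N$.

By Jensen's inequality again,
$$
0\le-\frac1N\log Q_N\le\frac r{2N}\sum_{\ell\le N}\int x_\ell^2\,d\theta .
$$
The variables $x^2$ converge in law and in mean as $D\to\infty$. They are thus uniformly integrable, and so is the right side, uniformly in $D$ and $N$. By Lemma 3(i), it remains to show that $N^{-1}\log Q_N\to-\frac12\log(1+r)$ almost surely for the Gaussian fields.

We use Bolthausen's martingale argument [18]. For the Gaussian fields, $\tilde Q_N=(1+r)^{N/2}Q_N$ is a martingale of mean one. A Gaussian integral gives
$$
\mathbb E\tilde Q_N^2=\int\prod_{\ell\le N}\Big(1-\frac{r^2q_\ell^2}{(1+r)^2}\Big)^{-1/2}d\vartheta\le\mathbb E_\vartheta\exp\Big(C_r\sum_{\ell\ge1}q_\ell\Big).
$$
Here $q_\ell=\prod_{k<\ell}\cos^2\vartheta_k$, and the $\vartheta_k$ are independent and uniform.

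Let $n_0,n_1,\dots$ be the successive numbers of steps that $q_\ell$ needs to fall by a further factor of at least two. They are independent and identically distributed, and $\sum_\ell q_\ell\le\sum_j2^{-j}n_j$. By convexity, the last expectation is at most $\mathbb Ee^{2C_rn_0}$. This is finite, because $\mathbb P(n_0>j)\le2^km_k^j$ for every $k$, with $m_k\to0$ as in Section D.

The martingale is therefore bounded in $L^2$, and its limit is positive with positive probability. Changing finitely many of the fields $x_\ell$ changes all the $\tilde Q_N$ by factors bounded above and below. Positivity of the limit is thus a tail event, and it has probability one. ∎

### 4. The lower bound

The map $\psi_B$ is a submersion onto a compact space. Using finitely many submersion charts, we find a continuous function $w\ge0$, compactly supported in $\mathcal B_R$, with two properties. Its periodization is at most $1$, and the image of $w\,d\theta_B$ under $\psi_B$ dominates $c\,d\psi$, where $d\psi$ is the Haar measure on states. The random constant $c>0$ depends only on block $B$ and $\psi_0$, so its law does not depend on $L$.

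By (S1), the sum $K_A=\sum_{\ell\in A}g_\ell^2$ depends only on $\theta_A$ and the output state $\psi$. The remaining terms of $K$ total at most $4m$. Since $\mathcal G\subset\Gamma$ and $d\psi$ is invariant under $U_A$,
$$
Z(r)\ge c\,e^{-4\beta m}\int d\psi\ \delta\big(\langle O\rangle_\psi-O_0\big)\int d\theta_A\,e^{-\beta K_A(\theta_A,\psi)} .
$$
To justify this inequality, replace each delta function by $(2a)^{-1}\mathbf 1_{|\varepsilon|<a}$ and let $a\to0$, using that both level sets are regular.

Fix $r'>r$, and restrict the integral to the nonempty open subset $\Sigma'\subset\Sigma$ on which $V<(r'/r)V_*$. There the inner integral is at least $Q_N(r')$, with $N=L-m$ and $\hat G=G/\sqrt V$. Let $\overline Q$ be the average of these partition functions over $\Sigma'$. Then $Z(r)\ge c'\overline Q$, where the law of $c'>0$ does not depend on $L$. Moreover,
$$
\mathbb E\overline Q=\phi_D(r')^N,\qquad\mathbb E\log\overline Q\ge\mathbb E\log Q_N(r').
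$$

Consider the deficit $\Theta=N\log\phi_D(r')-\log\overline Q$. Since $\mathbb Ee^{-\Theta}=1$, its negative part has mean at most $1$. By Lemma 4, $\mathbb E\Theta/N\to0$ in the iterated limit. Hence $\Theta/N\to0$ in probability, and
$$
L^{-1}\log Z(r)\ge-\tfrac12\log(1+r')-o(1).
$$
Letting $r'\downarrow r$ proves (S3) in the deep limit, and completes the proof of Theorem 3. ∎
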